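\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}
\def\true{{\sf true}}
\def\false{{\sf false}}
\def\atoms{{\it atoms}}
\def\ext{\mbox{\sc ext2ddnnf}}

\begin{document}

\title{On the Price of Retractable Clauses in Compiled Truth Maintenance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Darwiche obtained complete truth maintenance systems by compiling a propositional theory into d-DNNF, and proposed to make clauses retractable by adding one atom per clause before compiling. The result can be small only if every subset of the clauses has a small compilation. We show that this condition is far from sufficient. We construct monotone theories in which every subset of the clauses has a linear-size free binary decision diagram, yet every DNNF from which all these subsets can be obtained by conditioning has size \(2^{n^{\Omega(1)}}\), where \(n\) is the number of atoms. This holds however the retractions are encoded. For monotone theories we also find the worst case, up to a subpolynomial factor in the exponent. If there are \(N\) atoms and clauses in all, and each subset of the clauses has a DNNF of size at most \(s\le 2^N\), then Darwiche's encoding has a d-DNNF of size \(\exp(N^{o(1)}\sqrt{N\log s})\). Conversely, once \(s\) exceeds a fixed polynomial in \(N\), some such theory needs size \(\exp(\Omega(\sqrt{N\log s/\log N}))\) under every encoding, even without determinism.
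\end{abstract}

\section{Introduction}

Compiling a propositional theory pays off when one compilation serves many queries. Truth maintenance is a demanding test of this idea, since the theory changes between queries. Darwiche \cite{darwiche} showed that deterministic decomposable negation normal form (d-DNNF) passes the test when the changes concern literals: two traversals of a smooth d-DNNF give its model count under the assertion, retraction or flipping of any one literal. He also gave linear-size compilations for theories of bounded treewidth and for theories with a linear-size free binary decision diagram (FBDD).

A truth maintenance system must also retract {\em clauses.} The proposal in \cite[Section~4]{darwiche} is to introduce an atom \(C_\alpha\) for each clause \(\alpha\) of the theory \(\Gamma\), and to compile
\[ \Gamma^{\equiv} \;=\; \bigwedge_{\alpha\in\Gamma} (C_\alpha\equiv\alpha). \]
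This step preserves bounded treewidth. Our subject is what it costs in general.

One source of cost is evident. A compilation of \(\Gamma^\equiv\) yields a compilation of each subset of \(\Gamma\), and an easy theory may have a hard subset. For example, take a monotone CNF with no small DNNF \cite{bovaStrong} and add a unit clause for every atom. The question is therefore the following. {\em If every subset of the clauses can be compiled compactly, can they all be compiled together?}

The closest earlier result we know of points to a positive answer. Amarilli, Capelli, Monet and Senellart \cite{acms} proved that a subsumption-free monotone CNF of treewidth \(w\) needs DNNF size \(2^{\Omega(w)}\), provided that clause lengths and atom occurrences are bounded by a constant. Applying this to the maximal clauses of a monotone theory shows that, under the same proviso, \(\Gamma^\equiv\) is only polynomially harder than the hardest subset of \(\Gamma\). The lower bounds in \cite{acms,bovaStrong,bovaCC} concern single hard functions, and do not address families whose members are all easy.

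We make two contributions:
\begin{enumerate}
\item We show that the answer is negative, even for monotone theories all of whose subsets have linear-size FBDDs. The lower bound does not depend on determinism or on the encoding \(C_\alpha\equiv\alpha\).
\item We prove a nearly matching upper bound for all monotone theories. Suppose there are \(N\) atoms and clauses, and every subset has a DNNF of size \(s\), where \(s\) lies between a fixed polynomial in \(N\) and \(2^N\). Up to a factor of \(N^{o(1)}\), the logarithm of the worst-case size of a retractable compilation is \(\sqrt{N\log s}\). This is the geometric mean of the two trivial estimates, \(\log s\) and \(N\).
\end{enumerate}

Section~\ref{sec:hosts} says what it means for a DNNF to support retraction. Sections~\ref{sec:lower} and~\ref{sec:upper} present the two bounds, Section~\ref{sec:tms} draws the consequences for truth maintenance and diagnosis, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

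\section{Retractable Compilations}\label{sec:hosts}

A DNNF is a rooted, directed acyclic graph of and-nodes and or-nodes, with literals and constants at its leaves, in which the children of an and-node share no atoms. Its size is its number of edges, and \(\atoms(v)\) is the set of atoms at or below node \(v\). It is a d-DNNF if the children of each or-node are pairwise inconsistent. An FBDD is a binary decision diagram which tests no atom twice on a path. It converts into a d-DNNF of linear size \cite{darwiche}.

A {\em theory} is a set of clauses, and a {\em subtheory} is a subset of these clauses. A theory is {\em monotone} if it has no negative literals, in which case we treat its clauses as sets of atoms. Its {\em incidence graph} has the atoms and clauses as vertices and joins each clause to its atoms. The {\em order} of a theory is the number of these vertices. We write \(\log\) for \(\log_2\).

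\begin{definition}
A theory is \underline{\(s\)-compilable} if each of its subtheories is equivalent to a DNNF of size at most \(s\).
\end{definition}

Three operations are used in \cite{darwiche} to change a compiled theory on-line. Conditioning and projection replace literals by constants, and minimization deletes edges that leave or-nodes. We allow all such changes.

\begin{definition}
A \underline{pruning} of a DNNF results from replacing some leaves by constants and deleting some edges that leave or-nodes. (An or-node without children is \(\false\).) A DNNF \(\Delta\) is a \underline{host} for theory \(\Gamma\) if every subtheory of \(\Gamma\) is equivalent to some pruning of \(\Delta\).
\end{definition}

For example, \(y\vee(\neg y\wedge x\wedge z)\) is a host for \(\{x\vee y,\; y\vee z\}\). We retract the first clause by replacing \(x\) with \(\true\), and the second by replacing \(z\) with \(\true\).

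Every DNNF for \(\Gamma^\equiv\) is a host for \(\Gamma\): condition on \(C_\alpha\) for the clauses to be kept, and project away the other new atoms. The same goes for the encoding \(C_\alpha\supset\alpha\). But a host may use any auxiliary atoms in any way, and we do not ask that the right pruning be easy to find.

\section{Easy Subtheories without a Small Host}\label{sec:lower}

We start with \(t\ge2\) parallel wires running through \(t\) stages. The atoms are \(x_{i,j}\) for \(0\le i\le t\), and \(a_{i,j},b_{i,j}\) for \(1\le i\le t\), where the wire number \(j\) ranges over \(\mathbb{Z}_t\). For each \(j\), stage \(i\) has three {\em short clauses}
\[ x_{i-1,j}\vee a_{i,j},\qquad a_{i,j}\vee b_{i,j},\qquad b_{i,j}\vee x_{i,j}, \]
the second of which we call a {\em bridge,} and one {\em long clause}
\[ x_{i-1,j}\vee x_{i,j+1}\vee\bigvee_{l\in\mathbb{Z}_t}(a_{i,l}\vee b_{i,l}). \]
Call this theory \(\Gamma_{1,t}\).

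Each stage acts as a switch. Its short clauses lead the wires straight through. Its long clauses, when all its \(a\)'s and \(b\)'s are false, shift the wires by one position. No subtheory can use both connections, because {\em any one bridge subsumes every long clause of its stage.} A subtheory can therefore be compiled wire by wire, but the course of the wires depends on the subtheory.

To cover larger values of \(s\), we tie several copies together. Fix a family of expanders \cite{hlw}: constants \(\delta\ge1\) and \(0<\eta\le1\), and for each \(h\ge1\) a simple graph \(H_h\) on \(\{1,\ldots,h\}\) of degree at most \(\delta\), in which at least \(\eta|I|\) edges leave every set \(I\) of at most \(h/2\) vertices.

\begin{definition}
The \underline{switching theory} \(\Gamma_{k,t}\) consists of \(k\) disjoint copies of \(\Gamma_{1,t}\), distinguished by superscripts \(c=1,\ldots,k\), and a \underline{tie} \(x^c_{0,j}\vee x^{c'}_{0,j}\) for each edge \(cc'\) of \(H_k\) and each \(j\in\mathbb{Z}_t\).
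\end{definition}

This theory is monotone and has order \(O(kt^2)\). The next two theorems hold for all \(k\ge1\) and \(t\ge2\), with absolute constants.

\begin{theorem}\label{theo:easy}
Every subtheory of \(\Gamma_{k,t}\) has an FBDD with \(t^{O(k)}\) nodes, in which each path to the 1-leaf tests all atoms of \(\Gamma_{k,t}\).
\end{theorem}

\begin{theorem}\label{theo:hard}
Every host for \(\Gamma_{k,t}\) has size \(2^{\Omega(kt)}\).
\end{theorem}

The reason for Theorem~\ref{theo:hard} is that pruning creates no new ways to divide the atoms. For each of the \(2^{kt}\) settings of the switches, a small host needs a node whose atoms are roughly a union of wires, neither too few nor too many. Any one node can play this role for only an exponentially small fraction of the settings.

Now take \(k=1\), and add polynomially many unit clauses on new atoms, enough to outnumber the nodes in Theorem~\ref{theo:easy}. A host for the padded theory is also a host for \(\Gamma_{1,t}\), so we get:

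\begin{corollary}\label{cor:linear}
For infinitely many \(n\), there is a monotone theory with \(n\) atoms and \(O(n)\) clauses whose subtheories all have FBDDs of size \(O(n)\), and whose hosts all have size \(2^{n^{\Omega(1)}}\).
\end{corollary}

\section{Compiling Monotone Theories for Retraction}\label{sec:upper}

We next show that, among monotone theories, switching theories are close to the worst possible. Let \(\Gamma\) be monotone, with incidence graph \(G\). For a set of vertices \(U\), let \(\Gamma[U]\) consist of the clauses in \(U\) with all atoms outside \(U\) deleted. Clauses keep their names here, so they may be repeated or empty. The incidence graph of \(\Gamma[U]\) is the induced subgraph \(G[U]\). Deleting an atom amounts to conditioning it to \(\false\), so \(\Gamma[U]\) is \(s\)-compilable whenever \(\Gamma\) is.

From here on \(N\ge16\), and \(N^{o(1)}\) stands for \(2^{O(\sqrt{\log N\log\log N})}\). The main step is a bound on treewidth which is linear in the degree.

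\begin{theorem}\label{theo:tw}
Let \(\Gamma\) be a monotone, \(s\)-compilable theory of order at most \(N\), where \(s\ge2\). If \(G[U]\) has degree at most \(d\), where \(d\ge1\), then its treewidth is at most \(N^{o(1)}\,d\log s\).
\end{theorem}

The algorithm in Figure~\ref{fig:alg} splits on atoms until the degree is at most \(d\), and then compiles along a tree decomposition. This plan is a familiar one. The rule for removing wide clauses goes back to Clegg, Edmonds and Impagliazzo \cite{cei}. Korhonen and Lokshtanov \cite{kl} combine degree reduction with separators of size \(O(\sqrt{dN})\) in graphs that exclude an induced minor, which leads to an exponent of about \(N^{2/3}\). Theorem~\ref{theo:tw} is what gives us a square root.

\begin{figure}[tb]
\begin{center}
\fbox{\begin{minipage}{4.5in}
\begin{center}\underline{\bf Algorithm ext2ddnnf}\end{center}
/* \(U\) is a set of atoms and clauses; \(d\) is a fixed threshold */
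\begin{tabbing}
\quad\=\quad\=\kill
\(\ext(U)\)\\
\>if some atom has degree above \(d\) in \(G[U]\), let \(x\) be such an atom\\
\>else if some clause has degree above \(d\) in \(G[U]\),\\
\>\>let \(x\in U\) be an atom occurring in the most such clauses\\
\>else return a d-DNNF for \(\Gamma[U]^\equiv\), built from an optimal\\
\>\>tree decomposition of \(G[U]\)\\
\>\(R\leftarrow\) the clauses in \(U\) which contain \(x\)\\
\>\(\Delta_0\leftarrow\ext(U\setminus\{x\})\)\\
\>\(\Delta_1\leftarrow\ext(U\setminus(\{x\}\cup R))\)\\
\>return \((\neg x\wedge\Delta_0)\vee(x\wedge\Delta_1\wedge\bigwedge_{\alpha\in R}C_\alpha)\)
\end{tabbing}
\end{minipage}}
\end{center}
\caption{Compiling \(\Gamma^\equiv\) for a monotone theory \(\Gamma\). The first call is on the set of all atoms and clauses.\label{fig:alg}}
\end{figure}

\begin{theorem}\label{theo:upper}
Let \(\Gamma\) be a monotone, \(s\)-compilable theory of order at most \(N\), where \(2\le s\le2^N\). With \(d=\lceil\sqrt{N/\log s}\,\rceil\), the algorithm of Figure~\ref{fig:alg} returns a d-DNNF for \(\Gamma^\equiv\) of size at most
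\[ \exp\big(N^{o(1)}\sqrt{N\log s}\big). \]
\end{theorem}

\begin{theorem}\label{theo:tight}
There is a constant \(\kappa\) with the following property. Whenever \(N^\kappa\le s\le2^N\), there is a monotone, \(s\)-compilable theory of order at most \(N\) whose hosts all have size at least
\[ \exp\big(\Omega\big(\sqrt{N\log s/\log N}\big)\big). \]
\end{theorem}

For example, if \(s\) is a large enough polynomial in \(N\), the worst case over monotone theories lies between \(2^{\Omega(\sqrt N)}\) and \(2^{N^{1/2+o(1)}}\).

\section{Truth Maintenance and Diagnosis}\label{sec:tms}

The two tractable classes of \cite{darwiche} behave differently under clause retraction. Bounded treewidth survives the passage to \(\Gamma^\equiv\). A linear-size FBDD does not, even if we are promised one for every theory that retraction can lead to. Smoothing plays no part in this failure, since the FBDDs of Theorem~\ref{theo:easy} test every atom before they accept.

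The failure belongs to the strategy of compiling once. On \(\Gamma_{1,t}\), a system which builds the FBDD of Theorem~\ref{theo:easy} afresh after each change of clauses is complete and takes polynomial time. A system which prunes a stored DNNF needs exponential space.

The same lower bound applies to belief revision when the clauses are the defaults. It also applies to diagnosis, where the device description is \(\bigwedge_\alpha({\it ok}_\alpha\supset\alpha)\). A device may thus have a small compilation under every instantiation of its health atoms, and no small compilation as a whole.

On the positive side, Theorems~\ref{theo:upper} and~\ref{theo:tight} show that the choices made in \cite{darwiche} are nearly optimal in the worst case over monotone theories. Neither a different encoding nor giving up determinism can lower the exponent by more than a factor of \(N^{o(1)}\).

\section{Conclusion}\label{sec:conclusion}

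We have shown that a DNNF which supports clause retraction may have to be exponentially larger than the compilation of any subtheory. For monotone theories, we have determined the worst case up to a subpolynomial factor in the exponent. The lower bound carries over to CNFs in general, but our upper bound uses monotonicity. We do not know whether clauses with both signs can force a larger gap.

\appendix
\section{Proofs}

Besides expanders and Hoeffding's inequality, we use two published results.

\begin{description}
\item[Fact 1] (Leighton and Rao \cite{lr} and Feige, Hajiaghayi and Lee \cite{fhl}; see \cite[Section~3]{marx} for the connection with treewidth.) There is a constant \(\kappa_0\) such that every graph with at most \(N\) vertices and treewidth \(w\ge1\) has a nonempty vertex set \(Q\) and a random path \(P\) with the following properties. The ordered pair of ends of \(P\) is uniform on \(Q\times Q\), and each vertex lies on \(P\) with probability at most \(\kappa_0\log N/w\).
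\item[Fact 2] (Bova, Capelli, Mengel and Slivovsky \cite{bovaSAT}.) A CNF of order \(n\), with a tree decomposition of its incidence graph of width \(w\), can be compiled into a d-DNNF of size \(2^{O(w+1)}n^{O(1)}\).
\end{description}

\subsection{Proof of Theorem~\ref{theo:easy}}

Fix a subtheory. Call a stage {\em plain} if the subtheory contains one of its bridges, and {\em gated} otherwise. The long clauses of a plain stage are subsumed, so we discard them.

To {\em scan} a gated stage is to test its atoms \(a_{i,j},b_{i,j}\) in a fixed order until a true one is found. If none is found, each long clause of the stage reduces to \(x_{i-1,j}\vee x_{i,j+1}\), and each short clause to a unit clause. Otherwise we call the true atom a {\em break.} The long clauses are then satisfied. Since there is no bridge, no remaining clause connects the left side of the stage (the atoms \(x_{i-1,j},a_{i,j}\)) with its right side (the atoms \(b_{i,j},x_{i,j}\)).

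Suppose the gated stages of a copy are scanned from left to right. The breaks divide the untested atoms of the copy, and its remaining clauses, into {\em blocks.} A block is determined by its two ends, each of which is a break or an end of the copy. Its atoms can be arranged in \(t\) disjoint sequences of length \(O(t)\), called {\em wires,} which run straight through the plain stages and shift at the unbroken gated stages. Each clause of the block mentions at most one atom, or two consecutive atoms of a wire. A wire can therefore be checked with \(O(t)\) nodes, by testing all its atoms in order and remembering the last value. A block can be checked with \(O(t^2)\) nodes.

The FBDD has three phases.
\begin{enumerate}
\item Scan each copy up to its first break, or to its end. This is a decision tree with at most \((2t^2+1)^k\) leaves. The other phases are built separately for each leaf.
\item Check the first blocks of all copies, together with the ties. For each \(j\) in turn, test \(x^1_{0,j},\ldots,x^k_{0,j}\) and remember their values while checking the ties among them and the \(k\) wires which start from them. This takes \(O(2^kkt^2)\) nodes.
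\item Finish the copies one after another. A copy has one entry node for each possible break. From it, scan up to the next break, check the block between the two, and go to the entry node of the new break. If there is no next break, check the last block and go to the next unfinished copy, or accept if there is none. A copy has \(O(t^4)\) possible blocks, so this takes \(O(kt^6)\) nodes.
\end{enumerate}
All paths to a given entry node have tested the same set of atoms, and none of these is tested later. An accepting path tests each atom once and checks each clause. The number of nodes is \((2t^2+1)^k\cdot O(2^kkt^2+kt^6)=t^{O(k)}\). \hfill\(\Box\)

\subsection{A node which splits few clauses}

A set of atoms \(X\) {\em splits} a clause if the clause has atoms both inside and outside \(X\). Call a DNNF {\em prepared} if every and-node has at most two children and every or-node has the same atoms as each of its children.

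Any DNNF of size \(m\ge2\) can be prepared using \(O(m^2)\) nodes. On each edge leaving an or-node, conjoin \(y\vee\neg y\), on fresh leaves, for each missing atom \(y\). Then break up the large conjunctions. Every pruning of the original is equivalent to a pruning of the result, obtained by leaving the new parts intact.

The next lemma serves both of our bounds. It is a variant of the bounded-degree lower bound of \cite{acms}, stated for prunings and with a polynomial dependence on the degree. The exchange of certificates in its proof is standard \cite{bovaStrong,bovaCC}.

\begin{lemma}\label{lem:split}
Let \(\Delta\) be a prepared DNNF with \(K\) nodes, and let \(\Theta\) be a monotone theory equivalent to a pruning of \(\Delta\). Suppose that no clause of \(\Theta\) is empty or contained in another, and that its incidence graph has degree at most \(D\), where \(D\ge2\). Let \(y_1,\ldots,y_h\) be atoms of \(\Theta\), none listed more than \(2h/3\) times. Call \(X\) balanced if \(y_i\in X\) for between \(h/3\) and \(2h/3\) of the indices \(i\). Then \(\Delta\) has a node \(v\) such that \(\atoms(v)\) is balanced and splits at most \(3D^{13}\ln K\) clauses of \(\Theta\).
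\end{lemma}

\begin{proof}
The sets \(\atoms(v)\) always refer to \(\Delta\) before pruning. A {\em certificate} is a tree obtained by unfolding the pruning from its root, keeping one child of each or-node and all children of each and-node, and having no false leaf. The models of \(\Theta\) are the assignments which satisfy all literals of some certificate. Let \(R_v\) be the set of models which satisfy a certificate containing \(v\).

{\em Exchange.} If \(M,M'\in R_v\), then the assignment which follows \(M\) on \(\atoms(v)\) and \(M'\) elsewhere is a model. To see this, take the certificate of \(M'\) and replace its subtree at \(v\) by that of \(M\). By decomposability, no literal outside this subtree mentions \(\atoms(v)\).

{\em Balance.} Every model lies in \(R_v\) for some \(v\) with \(\atoms(v)\) balanced. Give node \(v\) the weight \(|\{i:y_i\in\atoms(v)\}|\). The root has weight \(h\), since \(\Theta\) depends on all its atoms, and leaves have weight at most \(2h/3\). Walk down a certificate, always moving to a heaviest child. The weight is unchanged at an or-node and at most halved at an and-node. So the first node of weight at most \(2h/3\) has weight at least \(h/3\).

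{\em A random model.} Call two clauses {\em near} if some clause of \(\Theta\) shares an atom with both. A clause is near at most \(q=D^4\) clauses, including itself. Independently, each clause is marked with probability \(1/q\) and picks one of its atoms uniformly. A marked clause is {\em active} if no other clause near it is marked. Let \(M\) make the unpicked atoms of the active clauses false, and all other atoms true.

Each clause meets at most one active clause and is not a proper subset of it. Hence \(M\) is a model of \(\Theta\). For \(y\in\beta\), let \(E(\beta,y)\) be the event that \(\beta\) is active and picks \(y\). In this event \(y\) is the only true atom of \(\beta\). The event depends only on the choices of clauses near \(\beta\), and its probability is at least
\[ \frac1{qD}\Big(1-\frac1q\Big)^{q-1}\;\ge\;\frac1{3D^5}. \]

Now suppose that \(X=\atoms(v)\) splits \(g\) clauses, and let \(\beta\) be one of them. Either every member of \(R_v\) satisfies \(\beta\cap X\), or every member satisfies \(\beta\setminus X\). Otherwise an exchange would give a model violating \(\beta\). Choose \(y_\beta\in\beta\) on the side opposite to one that is always satisfied. Then \(E(\beta,y_\beta)\) implies \(M\notin R_v\).

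We can greedily select at least \(g/q^2\) split clauses whose sets of near clauses are disjoint. Their events are independent, so
\[ \Pr[M\in R_v]\;\le\;\exp\big(-g/(3D^{13})\big). \]
By the balance property, this probability is at least \(1/K\) for some \(v\) with \(\atoms(v)\) balanced. For this node, \(g\le3D^{13}\ln K\).
\end{proof}

\subsection{Proof of Theorem~\ref{theo:hard}}

A {\em setting} \(\sigma\) declares each of the \(kt\) stages to be straight or shifted. Let \(\Theta_\sigma\) contain the ties, the short clauses of the straight stages, and the clauses \(x^c_{i-1,j}\vee x^c_{i,j+1}\) of the shifted stages. It arises from a subtheory by conditioning the \(a\)'s and \(b\)'s of the shifted stages to \(\false\). It is therefore equivalent to a pruning of any host. Its clauses are distinct pairs of atoms, and its incidence graph has degree at most \(D=\delta+1\).

Prepare the host, and let \(K\) be the resulting number of nodes. It suffices to show that \(K\ge2^{\Omega(kt)}\), so we may assume that \(3D^{13}\ln K\le\eta kt/100\). Say that node \(v\) {\em serves} \(\sigma\) if \(\atoms(v)\) contains between one and two thirds of the \(kt\) atoms \(x^c_{0,j}\), and splits at most \(\eta kt/100\) clauses of \(\Theta_\sigma\). By Lemma~\ref{lem:split}, every setting is served by some node.

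Fix a node which serves some setting \(\sigma\), and let \(X\) be its set of atoms. Put
\[ A^c_i=\{j: x^c_{i,j}\in X\},\qquad f(c)=|A^c_0|/t, \]
and let \(\mu\) be a median of \(f\). An edge \(cc'\) of \(H_k\) contributes at least \(t\,|f(c)-f(c')|\) split ties. Apply expansion to the sets \(\{c:f(c)>\theta\}\) for \(\theta\ge\mu\) and \(\{c:f(c)<\theta\}\) for \(\theta\le\mu\), and integrate over \(\theta\). This gives
\[ \eta\sum_c|f(c)-\mu|\;\le\;\sum_{cc'\in H_k}|f(c)-f(c')|\;\le\;\eta k/100. \]
Thus \(\mu\) is within \(1/100\) of the mean of \(f\), which lies in \([1/3,2/3]\). All but \(k/10\) copies have \(|f(c)-\mu|\le1/10\), and hence \(1/5\le f(c)\le4/5\). Also, all but \(k/20\) copies contain fewer than \(t/5\) split clauses of \(\Theta_\sigma\). At least \(k/2\) copies have both properties.

Whether straight or shifted, stage \(i\) of copy \(c\) has at least \(\big||A^c_i|-|A^c_{i-1}|\big|\) split clauses. In a copy with both properties we therefore have \(0<|A^c_i|<t\) for all \(i\). Call stage \(i\) of copy \(c\) {\em sensitive} if \(0<|A^c_i|<t\). This notion depends on \(X\) alone, and there are \(L\ge kt/2\) sensitive stages.

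If a stage has no split clause when straight, then \(A^c_i=A^c_{i-1}\). If it has none when shifted, then \(A^c_i=A^c_{i-1}+1\). The only subsets of \(\mathbb{Z}_t\) invariant under adding \(1\) are \(\emptyset\) and \(\mathbb{Z}_t\). So a sensitive stage has a split clause in at least one of its two positions.

Under a uniformly random setting, the sensitive stages thus have split clauses independently, each with probability at least \(1/2\). If our node serves the setting, this happens for at most \(kt/100\le L/4\) of them. By Hoeffding's inequality, that has probability at most \(e^{-L/8}\le e^{-kt/16}\). Since every setting is served, \(K\ge e^{kt/16}\). \hfill\(\Box\)

\subsection{Routing an expander in an induced subgraph of small degree}

Applying Lemma~\ref{lem:split} directly to a theory of degree \(d\) would lose a large power of \(d\). We first lower the degree to \(N^{o(1)}\), at the cost of a single factor of \(d\). Sampling the paths from a flow, as in the second step below, is a known technique; see \cite{kl} and the references there. The first and third steps deal with vertices which have many neighbors on one path.

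\begin{lemma}\label{lem:route}
There is an integer \(D=N^{o(1)}\), with \(D\ge2\) and depending only on \(N\), for which the following holds. Let \(F\) be a graph with at most \(N\) vertices, degree at most \(d\) and treewidth \(w\), and let \(2\le h\le w/(d\log N)\). Then there are vertices \(z_1,\ldots,z_h\), not necessarily distinct, and a path from \(z_i\) to \(z_j\) for each edge \(ij\) of \(H_h\), such that
\begin{enumerate}
\item each vertex lies on at most \(D\) of the paths;
\item the vertices of the paths induce a subgraph of degree at most \(D\).
\end{enumerate}
\end{lemma}

\begin{proof}
{\em Step 1: shortest paths.} Take \(Q\) from Fact~1, and let \(\gamma=\kappa_0\log N/w\) and \(r=\lceil\log 2N\rceil\). For a random path \(P\) whose ends are uniform on \(Q\times Q\), put \(p_v=\Pr[v\in P]/\gamma\). Choose the distribution of \(P\) to minimize
\[ \Phi=\sum_v(p_v+p_v^r). \]
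By Fact~1 the minimum is at most \(2N\). Hence \(p_v^r\le2N\), and \(p_v\le2\), for all \(v\).

Give vertex \(v\) the length \(\ell(v)=\partial\Phi/\partial p_v=1+rp_v^{r-1}\), which lies in \([1,1+2rN]\). Every path of positive probability has the least total length among paths with the same ends. Otherwise, moving a little probability to a shorter path would decrease \(\Phi\).

Let \(u_1,\ldots,u_m\) be the neighbors of a vertex \(v\) on such a path, in order. Since we could pass from \(u_1\) to \(u_m\) through \(v\),
\begin{equation}\label{eq:short}
\ell(u_2)+\cdots+\ell(u_{m-1})\le\ell(v).
\end{equation}

{\em Step 2: sampling.} Choose \(z_1,\ldots,z_h\) independently and uniformly from \(Q\). For each edge \(ij\) of \(H_h\), independently draw a path distributed as \(P\) given the ends \((z_i,z_j)\). Say that a path {\em touches} \(v\) if it contains \(v\) or a neighbor of \(v\). Each path touches \(v\) with probability at most \(2\gamma(d+1)\).

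Divide the edges of \(H_h\) into at most \(2\delta\) matchings. The paths of one matching are independent, and the expected number which touch \(v\) is at most \(h\gamma(d+1)\le2\kappa_0\). So the probability that \(m\) or more of them touch \(v\) is at most \((2\kappa_0)^m/m!\). By a union bound, we can fix an outcome in which every vertex is touched by at most \(\lambda=O(\log N)\) paths. Let \(W_0\) be the set of vertices on these paths.

Put \(B=2^{\sqrt{\log N\log\log N}}\), and let the {\em level} of \(v\) be \(\lfloor\log_B\ell(v)\rfloor\). The number of levels is \(\rho=O(\sqrt{\log N/\log\log N})\). A neighbor of \(v\) at a higher level has length above \(\ell(v)\), and one at the same level has length above \(\ell(v)/B\). Applying (\ref{eq:short}) to each path which touches \(v\) gives:
\begin{enumerate}
\item[(a)] \(v\) has at most \(2\lambda\) neighbors in \(W_0\) at higher levels;
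\item[(b)] \(v\) has at most \((B+2)\lambda\) neighbors in \(W_0\) at its own or higher levels.
\end{enumerate}

{\em Step 3: shortcuts.} It remains to control the neighbors at lower levels. We hold one round for each level, from the highest down. At the start of the round for level \(i\), let \(W\) be the set of vertices on the current paths. For each current path \(P\), let \(P^+\) consist of its vertices and the level-\(i\) vertices of \(W\) which it touches. Simultaneously replace each \(P\) by a path in \(F[P^+]\) with the same ends and the fewest vertices. The set \(W\) never grows, so (a) and (b) continue to apply.

Let \(\lambda_j=\lambda(1+2\lambda)^j\). We claim that after \(j\) rounds, each vertex whose level has not had its round is touched by at most \(\lambda_j\) paths. This holds for \(j=0\). Assume it for \(j\), and let the next round be for level \(i\). A level-\(i\) vertex lies on a new path only if the old path touched it, so it lies on at most \(\lambda_j\) new paths. Now let \(v\) have level below \(i\). If a new path touches \(v\) and the old one did not, then the new path contains a level-\(i\) neighbor of \(v\). By (a), at most \(\lambda_j+2\lambda\lambda_j=\lambda_{j+1}\) new paths touch \(v\). This proves the claim.

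Consider a vertex \(v\) on one of the final paths, and the round for its level. After this round \(v\) lies on at most \(\lambda_\rho\) paths. Later rounds add only vertices of lower levels to a path, so this bound persists.

Next, let \(u\) be a lower-level neighbor of \(v\) which lies on a new path \(P'\) just after this round. Then \(u\) was on the old path \(P\). So \(P\) touched \(v\), and \(v\in P^+\). There are at most \(\lambda_\rho\) such paths \(P\). For each of them \(v\) has at most three neighbors on \(P'\), since otherwise a shortcut through \(v\) would save a vertex. Thus \(v\) has at most \(3\lambda_\rho\) lower-level neighbors in \(W\) from then on.

Together with (b), this proves both assertions for \(D=\lceil(B+2)\lambda+3\lambda_\rho\rceil\). Finally, \(\log D=O(\log B+\rho\log\log N)=O(\sqrt{\log N\log\log N})\).
\end{proof}

\subsection{Proof of Theorem~\ref{theo:tw}}

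Let \(w\) be the treewidth of \(G[U]\), let \(h=\lfloor w/(d\log N)\rfloor\), and take \(D\) from Lemma~\ref{lem:route}. It suffices to show that \(h\le D^{O(1)}\log s\), so we may assume \(h\ge3D(D+1)\).

Apply Lemma~\ref{lem:route} to \(G[U]\), and let \(W\) be the set of vertices on the paths. Since \(H_h\) is connected, so is \(G[W]\). It has more than one vertex, because there are more than \(D\) paths. For each \(i\), let \(y_i=z_i\) if \(z_i\) is an atom, and otherwise let \(y_i\in W\) be an atom adjacent to \(z_i\). A vertex equals \(z_i\) for at most \(2D\) indices. So an atom equals \(y_i\) for at most \(2D(D+1)\le2h/3\) indices.

The clauses of \(\Gamma[W]\) are nonempty, and every atom in \(W\) occurs in one of them. Let \(\Theta\) contain one copy of each inclusion-maximal clause of \(\Gamma[W]\). It has a DNNF of size at most \(s\), and hence a prepared DNNF with \(O(s^2)\) nodes. Lemma~\ref{lem:split} gives a balanced set \(X\) which splits \(O(D^{13}\log s)\) clauses of \(\Theta\).

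By expansion, at least \(\eta h/3\) edges \(ij\) of \(H_h\) have \(y_i\in X\) and \(y_j\notin X\). The path of such an edge, extended to \(y_i\) and \(y_j\), alternates between atoms and clauses. It therefore contains a clause of \(\Gamma[W]\) which \(X\) splits. A clause lies on at most \(D\) paths, so \(X\) splits at least \(\eta h/(3D)\) clauses of \(\Gamma[W]\).

Each of these is contained in a clause of \(\Theta\), which is then split as well. A clause of \(\Theta\) contains at most \(D^2\) clauses of \(\Gamma[W]\). Therefore \(\eta h/(3D^3)=O(D^{13}\log s)\), as required. \hfill\(\Box\)

\subsection{Proof of Theorem~\ref{theo:upper}}

By induction, \(\ext(U)\) is equivalent to \(\Gamma[U]^\equiv\), and it mentions only atoms in \(U\) and atoms \(C_\alpha\) with \(\alpha\in U\). The conjunctions in its last line are therefore decomposable. The two disjuncts disagree on \(x\), so the result is a d-DNNF.

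Consider a branch of the recursion. It has at most \(N\) steps, and we count those which set \(x\) to true. Such a step under the first rule removes more than \(d\) clauses, so there are at most \(N/d\) of these.

Under the second rule, \(x\) occurs in at least a fraction \(d/N\) of the clauses of degree above \(d\), and setting it to true removes them. The number of such clauses starts below \(N\) and never increases. So there are at most \(\lceil(N/d)\ln N\rceil\) of these steps. A branch is determined by the positions of its true steps. Hence the recursion has \(2^{O((N/d)\log^2N)}\) calls.

At a final call \(G[U]\) has degree at most \(d\). By Theorem~\ref{theo:tw}, it has a tree decomposition of width \(w\le N^{o(1)}d\log s\). Write each equivalence \(C_\alpha\equiv\alpha\) of \(\Gamma[U]^\equiv\) as the clause \(\neg C_\alpha\vee\alpha\) and the clauses \(C_\alpha\vee\neg y\) for \(y\in\alpha\). In every bag, replace \(\alpha\) by the first of these clauses together with \(C_\alpha\). For each clause \(C_\alpha\vee\neg y\), attach a bag containing it and its two atoms. This decomposes the incidence graph of a CNF for \(\Gamma[U]^\equiv\), of order \(O(N^2)\), with width at most \(2w+2\). By Fact~2, the call returns a d-DNNF of size \(2^{O(w)}N^{O(1)}\).

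The logarithm of the total size is thus at most \(N^{o(1)}(N/d+d\log s)\). Since \(\log s\le N\), we have \(\sqrt{N/\log s}\le d\le2\sqrt{N/\log s}\), and the bound follows. \hfill\(\Box\)

\subsection{Proof of Theorem~\ref{theo:tight}}

By Theorem~\ref{theo:easy}, there is a constant \(\kappa\ge1\) such that \(\Gamma_{k,t}\) is \(t^{\kappa k}\)-compilable and has order at most \(\kappa kt^2\). Take
\[ k=\Big\lfloor\frac{\log s}{\kappa\log N}\Big\rfloor,\qquad t=\Big\lfloor\sqrt{\frac N{\kappa k}}\Big\rfloor. \]
The bounds on \(s\) give \(k\ge1\) and \(t\ge\lfloor\sqrt{\log N}\rfloor\ge2\). The theory \(\Gamma_{k,t}\) has order at most \(N\), and it is \(s\)-compilable because \(t^{\kappa k}\le N^{\kappa k}\le s\). Finally,
\[ kt=\Omega(\sqrt{Nk})=\Omega\big(\sqrt{N\log s/\log N}\big), \]
and Theorem~\ref{theo:hard} applies. \hfill\(\Box\)

\end{document}
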